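# The Time Horizon of the Inexact Langevin Algorithm below the Critical MGF Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Wibisono and Yang proved that Langevin sampling with an estimated score remains accurate for all time if the target satisfies an $\alpha$-log-Sobolev inequality (LSI) and the squared score error has a small moment generating function (MGF) of large enough order $r$. Stability is known to fail below $r=1/(2\alpha)$. We determine what replaces it throughout that range.

Fix $\theta=2\alpha r\in(0,1)$, let the log-MGF be at most a small $\varepsilon$, and start from the target. Up to powers of $\log(1/\varepsilon)$, the worst-case total variation error at every time $t\ge1/\alpha$ is
$$\min\{1,\ \sqrt\varepsilon+\alpha t\,\varepsilon^{\kappa}\},\qquad \kappa=\frac{\operatorname{artanh}\sqrt\theta}{\sqrt\theta}>1.$$
The worst-case KL divergence is $\varepsilon+\varepsilon^\kappa e^{\Lambda\alpha t}$ in the same sense, for $1\le\alpha t\le\log^2(1/\varepsilon)$ and an explicit $\Lambda=\Lambda(\theta)$.

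The upper bounds are dimension-free and extend to starts with a bounded density ratio. The lower bounds use one-dimensional strongly log-concave targets and $O(\alpha\sqrt{\log(1/\varepsilon)})$-Lipschitz estimators. The resulting time horizons hold for the diffusion, and for the discrete algorithm with step size at most $\alpha\varepsilon/(L^2d)$, where $L$ bounds the Lipschitz constants of the true and estimated scores.

## 1 Introduction

A learned score is accurate on average over the target distribution. A Langevin sampler that runs long enough visits regions where this average says little, and there the score error can carry it away. Wibisono and Yang [WY22] exclude this by assuming
$$\log\mathbb E_\nu\exp\big(r\|s-\nabla\log\nu\|^2\big)\le\varepsilon .$$
For an $\alpha$-LSI target $\nu$ and $r\ge1/\alpha$, they bound the KL divergence of the inexact Langevin dynamics (ILD) uniformly in time. With a larger $r$ they treat the inexact Langevin algorithm (ILA).

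The assumption has two parameters, the size $\varepsilon$ and the order $r$. We ask how much running time a small $\varepsilon$ provides when $r$ is too small for stability.

### 1.1 Related work

The critical order is known. Wang [Wan17, Theorem 2.3] proved that for $r>1/(2\alpha)$ the perturbed diffusion has an invariant law whose relative Fisher information is controlled by $\varepsilon$. His Remark 2.2 shows, with a linear drift, that this threshold cannot be lowered.

For $L^2$ error, Lee, Lu and Tan [LLT22] proved guarantees from a warm start over a bounded time window, and showed that the stationary law can be far from the target. Cao, Chen, Sridharan and Wu [CCSW26] gave $L^p$-accurate estimators for which the dynamics fails from particular initializations, or as $t\to\infty$. Gu, Tian, Yang and Zhu [GTYZ26] showed that for $\alpha=1$ and $r<1/18$, no algorithm using only the estimated score can always sample accurately. This is compatible with our upper bound, because a warm start carries information about the target.

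Two standard arguments give finite-time bounds for any $r$. The Girsanov argument used in [CCL+22, KV24] gives total variation (TV) error $O(\sqrt{\alpha t\varepsilon})$ from a stationary start. The Donsker–Varadhan argument of [WY22], continued below the threshold, bounds the KL divergence by $\varepsilon$ times a growing exponential. To our knowledge, no better horizon was known for any $r<1/(2\alpha)$.

### 1.2 Our contribution

For $\theta=2\alpha r\in(0,1)$, define
$$\kappa(\theta)=\frac{\operatorname{artanh}\sqrt\theta}{\sqrt\theta},\qquad 
\Lambda(\theta)=\max_{\beta\ge1}2\Big(\sqrt{\beta/\theta}-\beta\Big)=\begin{cases}1/(2\theta),&\theta\le1/4,\\ 2(\theta^{-1/2}-1),&\theta\ge1/4.\end{cases}\tag{1}$$
We improve both standard bounds for every such $\theta$ (Theorem 1), and construct examples that match the new bounds up to logarithmic factors (Theorem 2).

| Metric | Source | Error at time $t$ | Horizon $\alpha t$ |
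|---|---|---|---|
| TV | Girsanov upper bound | $\sqrt{\alpha t\varepsilon}$ | $\varepsilon^{-1}$ |
| TV | Theorems 1 and 2 | $\sqrt\varepsilon+\alpha t\varepsilon^\kappa$ | $\varepsilon^{-\kappa}$ |
| KL | Method of [WY22], optimized | $\varepsilon e^{\Lambda\alpha t}$ | $\Lambda^{-1}\log(1/\varepsilon)$ |
| KL | Theorems 1 and 2 | $\varepsilon+\varepsilon^\kappa e^{\Lambda\alpha t}$ | $\kappa\Lambda^{-1}\log(1/\varepsilon)$ |

*Table 1: Bounds from a stationary start. Logarithmic factors in the errors are omitted. The horizon is the time at which the bound reaches a constant.*

The exponent $\kappa$ increases from the Girsanov value $1$ at $\theta=0$ to infinity at Wang's threshold. For example, $r=1/(8\alpha)$ gives $\kappa=\log3$.

## 2 Problem setting

Let $\nu\propto e^{-f}$ on $\mathbb R^d$ have score $s_\nu=-\nabla f$. Let $s$ be an estimator with error $\eta=s-s_\nu$. For $h>0$ write $t^-=h\lfloor t/h\rfloor$, and for $h=0$ write $t^-=t$. We study the law $\rho_t$ of
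$$dX_t=s(X_{t^-})\,dt+\sqrt2\,dW_t.\tag{2}$$
For $h=0$ this is ILD. For $h>0$ it is the interpolation, as in [VW19], of the ILA iteration $x_{k+1}=x_k+hs(x_k)+\sqrt{2h}\,z_k$. A *grid time* is a multiple of $h$, or any time if $h=0$. We write $H_\nu(\rho)=\int\rho\log(\rho/\nu)$ for the KL divergence.

**Assumption 1 (LSI).** For every $\rho$, $H_\nu(\rho)\le\frac1{2\alpha}\int\rho\,\|\nabla\log(\rho/\nu)\|^2$.

**Assumption 2 (Subcritical MGF error).** $\log\mathbb E_\nu e^{r\|\eta\|^2}\le\varepsilon$, where $\theta=2\alpha r\in(0,1)$.

**Assumption 3 (Smoothness and step size).** Both $s_\nu$ and $s$ are $L$-Lipschitz for some $L\ge\alpha$, and $0\le h\le\alpha\varepsilon/(L^2d)$.

At this step size the usual discretization bias $L^2dh/\alpha$ is at most $\varepsilon$. For ILD the value of $L$ plays no role.

Throughout, $\ell=\log(1/\varepsilon)$, $\kappa=\kappa(\theta)$ and $\Lambda=\Lambda(\theta)$. The positive constants $c,C$ and those in $O(\cdot)$ depend only on $\theta$ and may change between lines. **All results assume $\varepsilon\le\varepsilon_0(\theta)$.**

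## 3 Main results

### 3.1 Upper bound

**Theorem 1.** Suppose Assumptions 1–3 hold, and $\rho_0\le B\nu$ for some $2\le B\le1/\varepsilon$. Then for all $t\ge0$,
$$\mathrm{TV}(\rho_t,\nu)\le\sqrt{e^{-\alpha t}H_\nu(\rho_0)}+\ell^C\big(\sqrt{B\varepsilon}+B\alpha t\,\varepsilon^\kappa\big).$$
For $0\le\alpha t\le\ell^2$,
$$H_\nu(\rho_t)\le e^{-\alpha t}H_\nu(\rho_0)+B\ell^C\big(\varepsilon+\varepsilon^\kappa e^{\Lambda\alpha t}\big).$$

The proof is in Appendix 6.1. We replace KL divergence by a convex functional of $\rho_t/\nu$, whose shape solves an ODE that balances LSI against the MGF bound at each level of the density ratio. The balance works up to a finite level. We remove the mass that passes this level, bound the rate of removal, and track the entropy of each removed piece separately.

### 3.2 Lower bound

**Theorem 2.** For every $\theta\in(0,1)$ and $\alpha>0$, there are an $\alpha$-strongly log-concave $\nu$ on $\mathbb R$ and an estimator $s$ satisfying Assumption 2, with Lipschitz constants at most $L=C\alpha\sqrt\ell$, for which the following holds. Let $\rho_0=\nu$ and $0\le h\le\alpha\varepsilon/L^2$. At every grid time with $\alpha t\ge C\log\ell$,
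$$\mathrm{TV}(\rho_t,\nu)\ge1-\exp\big(-\ell^{-C}\alpha t\,\varepsilon^\kappa\big)-3\varepsilon .$$
If also $\alpha t\le\ell^2$, then
$$H_\nu(\rho_t)\ge\ell^{-C}\varepsilon^\kappa e^{\Lambda\alpha t}.$$
One can take $\nu=\mathcal N(0,1/\alpha)$ when $\theta\ge1/4$. For the TV bound alone, one can do so for every $\theta$.

The proof is in Appendix 6.2. Let $\mathrm{TV}^*(t)$ and $H^*(t)$ be the suprema of the two errors over all $d,L,\nu,s,h$ satisfying Assumptions 1–3, with $\rho_0=\nu$.

**Corollary 1.** Up to factors $\ell^{\pm C}$,
$$\mathrm{TV}^*(t)\approx\min\{1,\sqrt\varepsilon+\alpha t\varepsilon^\kappa\}\quad(\alpha t\ge1),\qquad H^*(t)\approx\varepsilon+\varepsilon^\kappa e^{\Lambda\alpha t}\quad(1\le\alpha t\le\ell^2).$$
Moreover, $\mathrm{TV}^*$ first exceeds $1/2$ at $\alpha t=\varepsilon^{-\kappa}\ell^{O(1)}$, and $H^*$ first exceeds $1$ at $\alpha t=(\kappa/\Lambda)\ell+O(\log\ell)$.

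The proof is in Appendix 6.3.

## 4 Interpreting the exponents

**The barrier.** The following picture motivates the construction. Take $\nu=\mathcal N(0,1)$. The MGF bound allows an outward error of about $\sqrt{(x^2-2\ell)_+/\theta}$ at $x>0$. This overcomes the restoring drift at $R=\sqrt{2\ell/(1-\theta)}$. The potential barrier that remains has height
$$\int_0^R\Big(x-\sqrt{(x^2-2\ell)_+/\theta}\Big)\,dx=\kappa\ell,$$
so mass crosses it at rate about $\varepsilon^\kappa$. Theorem 1 shows that higher dimensions, non-convex potentials and non-gradient errors cannot lower this exponent.

**The growth rate.** If the tail of $f$ has curvature $\beta\ge1$, the squared position of an escaped particle can grow at exponential rate $2(\sqrt{\beta/\theta}-\beta)$. A stiffer tail pulls back harder but also permits a larger error. The best trade-off is $\Lambda$.

**Score-based generative models.** For data $\nu=\mathcal N(0,1/\alpha)$, the continuous-time reverse process of [WY22, Section 6] has drift $\alpha x+2\hat s(x)$. With $\hat s=s_\nu+\eta/2$, it is ILD with error $\eta$, started from $\nu$. Our Gaussian examples therefore apply to it with MGF order $4r$. In particular, for orders below $2/\alpha$, that process admits no time-uniform TV bound that vanishes with $\varepsilon$.

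## 5 Conclusion and discussion

Below the critical order, the MGF assumption gives a TV horizon that is polynomial in $1/\varepsilon$ and a KL horizon that is logarithmic. The same exponent $\kappa$ governs both. We have not determined the powers of $\log(1/\varepsilon)$. The Lipschitz constant of our hard estimator grows like $\sqrt{\log(1/\varepsilon)}$, and the horizon may be longer when $L/\alpha$ is held fixed. Larger step sizes also remain open.

## 6 Appendix

Rescaling space by $\sqrt\alpha$ and time by $\alpha$, we assume $\alpha=1$. Then $r=\theta/2$, $L\ge1$ and $h\le\varepsilon/(L^2d)$.

### 6.1 Proof of Theorem 1

In this subsection, integrals with no indicated measure are against $\nu$.

**Entropy.** For $g\ge0$ with $m=\int g$, let
$$\operatorname{Ent}(g)=\int g\log\frac gm=\min_{k>0}\int\Big(g\log\frac gk-g+k\Big).$$
The minimum is attained at $k=m$. The functional is convex and homogeneous, hence subadditive. LSI reads $\operatorname{Ent}(g^2)\le2\int\|\nabla g\|^2$. Nonnegativity of the last integrand and Jensen's inequality give, respectively,
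$$\operatorname{Ent}(g)\ge\int g\log_+\frac g{em},\qquad \operatorname{Ent}(g)\ge m\log\frac1{\nu(g>0)}.\tag{3}$$
We also use Young's inequality in the form
$$xV\le k(e^V-1)+x\log_+(x/k)\qquad(x,V\ge0,\ k>0).\tag{4}$$

**Weighted marginals.** Let $\omega\in[0,1]$ be a random weight determined by the path up to a fixed time $t_0$. Put $\zeta_t=s(X_{t^-})-s_\nu(X_t)$. For $t\ge t_0$, define the *weighted marginal* $v_t$ and its *effective error* $\bar\eta_t$ by
$$\int\chi v_t=\mathbb E[\omega\chi(X_t)],\qquad\int\chi v_t\bar\eta_t=\mathbb E[\omega\chi(X_t)\zeta_t]$$
for bounded $\chi$. Itô's formula gives $\partial_t(v\nu)=\nabla\cdot\big(\nu(\nabla v-v\bar\eta)\big)$ weakly.

Let $\Psi$ be convex and continuous on $[0,\infty)$, with $\Psi'$ locally absolutely continuous on $(0,\infty)$ and $x\Psi''(x)$ bounded. Then $t\mapsto\int\Psi(v_t)$ is locally absolutely continuous, and
$$\frac d{dt}\int\Psi(v)=-\int\Psi''(v)\|\nabla v\|^2+\int\Psi''(v)\,v\,\langle\bar\eta,\nabla v\rangle .\tag{5}$$

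The regularity needed for (5) is standard. If probability densities $\mu_t$ solve $\partial_t\mu=\Delta\mu-\nabla\cdot(b\mu)$ on a bounded time interval, with bounded second moments, finite initial entropy and $b\in L^2(\mu_t\,dt)$, then their Fisher information is integrable in time [BKRS15, Section 7.4]. These hypotheses hold for the normalized $v_t\nu$. Indeed, the scores grow at most linearly, $v_t\le\rho_t/\nu$, and $H_\nu(\rho_t)<\infty$ by Girsanov's theorem. Both integrands on the right of (5) are therefore dominated by a multiple of the integrable function $\|\nabla v\|^2/v+v\|\bar\eta\|^2$, and (5) follows by mollification and cutoff.

**The functional.** Set
$$\theta_1=\theta(1-\ell^{-2})^3,\quad\vartheta=\theta_1(1-\ell^{-1}),\quad\varepsilon_1=146\,\ell^2\varepsilon,\quad n=\ell-7\log\ell,\quad A=n\varepsilon_1 .$$
Let $w_0=2/\sqrt{\vartheta(n+1)}\le1$. For $w\ge w_0$, let $y(w)$ solve
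$$y'=\max\Big\{1,\sqrt{\vartheta(n+y)/y}\Big\},\qquad y(w_0)=1.\tag{6}$$
Define
$$\psi(w)=\begin{cases}0,&w\le0,\\ \sqrt e\,w/w_0,&0\le w\le w_0,\\ e^{y(w)/2},&w\ge w_0,\end{cases}\qquad G=(\psi')^2 .$$
Since $y'(w_0)=2/w_0$ and $y'$ is nonincreasing, $\psi$ is $C^1$ and log-concave on $(0,\infty)$. Let $\Phi(u)=0$ for $u\le1$, and
$$\Phi(e^w)=\int_0^w(e^{w-\sigma}-1)G(\sigma)\,d\sigma\qquad(w\ge0).$$
Then $u^2\Phi''(u)=G(\log u)$.

The slope in (6) reaches $1$ at $y_*=\vartheta n/(1-\vartheta)$. Define $w_*$ by $y(w_*)=y_*$, and put
$$u_*=e^{w_*},\qquad S=e^{y_*-w_*},\qquad\Phi_1(u)=\Phi(u)-\Phi(u\wedge u_*).$$
For $u=e^w\ge u_*$ we have $\psi(w)^2=Su$ and $\Phi''(u)=S/(4u)$. In particular, (5) applies to $\Phi$.

An antiderivative of $\sqrt{y/(n+y)}$ is $\sqrt{y(n+y)}-n\operatorname{arsinh}\sqrt{y/n}$. Hence
$$w_*=w_0+\int_1^{y_*}\sqrt{\frac y{\vartheta(n+y)}}\,dy=\frac n{1-\vartheta}-\kappa(\vartheta)n+O(1).$$
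It follows that
$$w_*\le C\ell,\qquad\log S=(\kappa-1)\ell+O(\log\ell).\tag{7}$$

We need four auxiliary results. For any weighted marginal, write $V=\frac{\theta_1}2\|\bar\eta\|^2$.

**Lemma 1.** Every weighted marginal satisfies $\int(v\wedge1)(e^V-1)\le\varepsilon_1$ at all times.

**Lemma 2.** For $u=e^w$, with $\psi$ and $G$ evaluated at $w$:

- (a) $\psi^2\le4\Phi(u)$ and $u\log_+(u/e)\le4\Phi(u)$.
- (b) $\Phi(u\wedge u_*)\le C\ell^2\psi^2$.
- (c) $\Phi_1(u)\ge S(u-u_*)_+$ and $\Phi_1(u)\ge\frac S4u\log_+(u/u_*)$.
- (d) $G\log_+(G/n)\le\frac\vartheta4\psi^2\log_+(e^n\psi^2)+\Phi_1(u)$.

**Lemma 3.** For a weighted marginal $v$, let $F=\int\Phi(v/B)$ and $F_1=\int\Phi_1(v/B)$. At almost every time at which $4F\le e^{-n-1}$,
$$F'\le-c\ell^{-3}F+C(A+F_1).$$

**Lemma 4.** Let $(q_t)_{t\ge t_0}$ be a weighted marginal of mass $0<m\le M\le1/e$. For $t_0\le t\le\ell^2$,
$$\operatorname{Ent}(q_t)\le C\big(\operatorname{Ent}(q_{t_0})+M\log(2/M)\big)e^{\Lambda t}.$$

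#### 6.1.1 Proof of Lemma 1

If $t=t^-$, then $\bar\eta=\eta$ on $\{v>0\}$ and Assumption 2 suffices. Otherwise let $z=(W_t-W_{t^-})/\sqrt{t-t^-}$, a standard Gaussian. We have
$$\|X_t-X_{t^-}\|\le h\|s(X_t)\|+hL\|X_t-X_{t^-}\|+\sqrt{2h}\|z\|.$$
Since $hL\le\varepsilon\le1/2$, the middle term can be absorbed. The step size bound then gives
$$\|\zeta_t\|\le(1+2\varepsilon)\|\eta(X_t)\|+3\sqrt{\varepsilon/d}\,\big(\|s_\nu(X_t)\|/\sqrt L+\|z\|\big).$$
Let $N(x)$ be the conditional mean of $\|z\|$ given $X_t=x$ under the weighted law, and put $Y=(\|s_\nu\|^2/L+N^2)/8$. Then
$$\|\bar\eta\|\le(1+2\varepsilon)\|\eta\|+12\sqrt{\varepsilon Y/d}.\tag{8}$$

By Jensen's inequality, $\int ve^{N^2/4}\le\mathbb Ee^{\|z\|^2/4}=2^{d/2}$. We also use the known sub-Gaussianity of a Lipschitz score [Neg22]. Integrating
$$e^{-f(x)+\langle\xi,\nabla f(x)\rangle}\le e^{-f(x-\xi)+L\|\xi\|^2/2}$$
in $x$ gives $\int e^{\langle\xi,\nabla f\rangle}\le e^{L\|\xi\|^2/2}$. Averaging over $\xi\sim\mathcal N(0,I/(2L))$ gives $\int e^{\|s_\nu\|^2/(4L)}\le2^{d/2}$. By Cauchy–Schwarz, $\int(v\wedge1)e^Y\le2^{d/2}$.

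Let $\delta=\ell^{-2}$ and $\gamma=72\varepsilon/(\delta^2d)$, so that $\gamma d\le1$. Apply $(a+b)^2\le a^2/(1-\delta)+b^2/\delta$ to (8). Since $(1+2\varepsilon)^2\le1/(1-\delta)$, we get
$$V\le(1-\delta)r\|\eta\|^2+\delta\gamma Y .$$
Complete $(v\wedge1)\nu$ to a probability measure by adding an atom where $Y=0$. Jensen's inequality gives
$$\int(v\wedge1)(e^{\gamma Y}-1)\le(1+2^{d/2})^\gamma-1\le e^{\gamma d}-1\le2\gamma d .$$
By convexity of the exponential, $\int(v\wedge1)(e^V-1)\le e^\varepsilon-1+2\delta\gamma d\le\varepsilon_1$. ∎

#### 6.1.2 Proof of Lemma 2

We may assume $w>0$. On $(0,w_0)$ we have $G=e\vartheta(n+1)/4\in[e/4,n]$. On $[w_0,\infty)$ we have $e^y/4\le G\le ne^y$, and $y(w)-w$ is nonnegative and nondecreasing.

(a) Log-concavity gives $(\psi^2)''\le4G$ almost everywhere. Therefore $\psi(w)^2\le4\int_0^w(w-\sigma)G(\sigma)\,d\sigma\le4\Phi(u)$. Also $G\ge e^w/4$, so $\Phi''(u)\ge1/(4u)$ for $u>1$. Hence $4\Phi(u)\ge u\log u-u+1\ge u\log_+(u/e)$.

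(b) For $w\le w_0$, the bound $e^x-1\le2x$ on $[0,1]$ gives $\Phi(u)\le Gw^2=\psi^2$. For $w\ge w_0$ and $0<\sigma\le w$, we have $e^{-\sigma}G(\sigma)\le ne^{y(w)-w}$, so $\Phi(u)\le nw\psi^2$. Apply these bounds at $w\wedge w_*$, and use (7) and the monotonicity of $\psi$.

(c) Since $(e^{-\sigma}\psi^2)'=e^{-\sigma}(2\psi\psi'-\psi^2)\le e^{-\sigma}G$, we have
$$\Phi'(u_*)=\int_0^{w_*}e^{-\sigma}G\,d\sigma\ge S.$$
Thus for $u\ge u_*$,
$$\Phi_1(u)\ge S(u-u_*)+\tfrac S4\big(u\log(u/u_*)-u+u_*\big),$$
which implies both claims.

(d) The left side vanishes for $w\le w_0$. For $w>w_0$ it is at most
$$Gy=\tfrac14e^y\max\{y,\vartheta(n+y)\}=\tfrac\vartheta4e^y(n+y)+\tfrac{1-\vartheta}4e^y(y-y_*)_+ .$$
Since $e^y(y-y_*)_+=Su\log_+(u/u_*)$, part (c) finishes the proof. ∎

#### 6.1.3 Proof of Lemma 3

Evaluate $\psi$ and $G$ at $w=\log(v/B)$, and let $Z=\int\psi^2$. By (5) and LSI,
$$F'=-\int G\|\nabla w\|^2+\int G\langle\bar\eta,\nabla w\rangle\le-\frac12\int\|\nabla[\psi(w)]\|^2+\frac1{\theta_1}\int GV\le-\frac14\operatorname{Ent}(\psi^2)+\frac1{\theta_1}\int GV.$$
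Only the set $\{v>B\}$ contributes, and there $v\wedge1=1$. Inequality (4) with $k=n$, Lemma 1 and Lemma 2(d) give
$$\int GV\le A+\frac\vartheta4\int\psi^2\log_+(e^n\psi^2)+F_1 .$$
By Lemma 2(a), $Z\le4F\le e^{-n-1}$. So the last integral is at most $\operatorname{Ent}(\psi^2)$ by (3). Since $\vartheta/\theta_1=1-1/\ell$,
$$F'\le-\frac1{4\ell}\operatorname{Ent}(\psi^2)+\frac{A+F_1}{\theta_1}.$$
Markov's inequality gives $\nu(v>B)\le1/2$, so $\operatorname{Ent}(\psi^2)\ge Z\log2$ by (3). Finally, Lemma 2(b) gives $Z\ge c\ell^{-2}(F-F_1)$. ∎

#### 6.1.4 Proof of Lemma 4

By Lemma 1, $\int(q\wedge1)e^V\le2$. Apply the Donsker–Varadhan inequality to the probability measure $q\nu/m$, with the finite reference measure $(q\wedge1)\nu$. This gives
$$\int qV\le\int q\log_+q+m\log(2/m)\le\operatorname{Ent}(q)+M_1=:Y,$$
where $M_1=M\log(2/M)$. The second step uses (3) and $em\le1$.

Let $J=\int\|\nabla q\|^2/q$. LSI gives $J\ge2\operatorname{Ent}(q)$, so $J+2M_1=2\beta Y$ for some time-dependent $\beta\ge1$. By (5), Cauchy–Schwarz and (1),
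$$Y'\le-J+\sqrt{2JY/\theta_1}\le2M_1+2\big(\sqrt{\beta/\theta_1}-\beta\big)Y\le2M_1+\Lambda(\theta_1)Y .$$
Since $\Lambda\le\Lambda(\theta_1)\le\Lambda+C\ell^{-2}$, Grönwall's inequality gives the claim. ∎

#### 6.1.5 Proof of Theorem 1

**Removing mass.** Start with $\omega=1$, so that $v_0=\rho_0/\nu\le B$ and $F(0)=F_1(0)=0$. Whenever $F_1$ reaches $A$, multiply the current weight by $\min\{1,Bu_*/v_t(X_t)\}$. This replaces $v_t$ by $v_t\wedge Bu_*$, resets $F_1$ to $0$, and lowers $F$ by exactly $A$.

Call these deterministic times $t_1<t_2<\cdots$. They are well defined because $F_1$ is continuous between removals: $\Phi_1$ is a uniform limit of functions to which (5) applies.

We always have $F_1\le A$. As long as $4F\le e^{-n-1}=\ell^7\varepsilon/e$, Lemma 3 gives
$$F'\le CA,\qquad F\le C\ell^3A\le C\ell^6\varepsilon .\tag{9}$$
The second bound lies strictly below the threshold, so (9) persists by continuity. Each removal costs $A$ and $F\ge0$, so there are at most $Ct$ removals by time $t$. In particular the construction continues for all time.

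**The removed pieces.** The weight removed at $t_j$ defines a weighted marginal $q^j$, with $q^j_{t_j}=B(u-u_*)_+$, where $u=v/B$ just before removal. Thus
$$\rho_t/\nu=v_t+\sum_{t_j\le t}q^j_t.\tag{10}$$
By Lemma 2(c), the mass $m_j$ of $q^j$ is at most $M:=BA/S$. By (7),
$$M=B\varepsilon^\kappa\ell^{O(1)}.$$
Since $B\le1/\varepsilon$ and $\kappa>1$, we have $M\le1/e$. Lemma 2(c) also gives
$$\operatorname{Ent}(q^j_{t_j})\le m_j\log\frac{Bu_*}{m_j}+B\int u\log_+\frac u{u_*}\le C\ell M .$$
By Lemma 4, $\operatorname{Ent}(q_t^j)\le C\ell Me^{\Lambda t}$ for $t_j\le t\le\ell^2$.

**The remaining mass.** Use $V\le e^V-1$ on $\{v\le1\}$, and (4) with $k=eB$ on $\{v>1\}$. Lemma 1, Lemma 2(a) and (9) give
$$\int vV\le eB\varepsilon_1+4BF\le CB\ell^6\varepsilon .$$
Between removals, (5) and LSI give
$$\frac d{dt}\operatorname{Ent}(v)\le-\frac12\int\frac{\|\nabla v\|^2}v+\frac1{\theta_1}\int vV\le-\operatorname{Ent}(v)+CB\ell^6\varepsilon.$$
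A removal cannot increase $\operatorname{Ent}(v)$. To see this, take $k=\int v\le1\le Bu_*$ in the variational formula, whose integrand is increasing above $k$. Therefore
$$\operatorname{Ent}(v_t)\le e^{-t}H_\nu(\rho_0)+CB\ell^6\varepsilon .$$

**Conclusion.** Subadditivity of entropy in (10), with at most $C\ell^2$ removed pieces, proves the KL bound. Pinsker's inequality for the normalized $v_t\nu$ gives
$$\mathrm{TV}(\rho_t,\nu)\le\sqrt{\operatorname{Ent}(v_t)/2}+CtM,$$
which proves the TV bound. ∎

### 6.2 Proof of Theorem 2

Take either $\beta=1$ or $\beta=\max\{1,1/(4\theta)\}$, and let $\lambda=\sqrt{\beta/\theta}-\beta>0$. The second choice gives $2\lambda=\Lambda$. Set
$$a=\sqrt{2\ell+2\log\ell},\qquad R=\frac a{\sqrt{1-\theta}},\qquad b=Ka,\qquad K=\max\Big\{\frac2{\sqrt{1-\theta}},\frac2{1-\sqrt{\beta\theta}}\Big\}.$$
Fix $D$, a constant multiple of $a$, such that
$$D\ge b+\frac a{\lambda\sqrt\theta},\qquad \lambda D^2\ge a^2,\qquad D^2\ge4\kappa a^2.$$
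Define
$$f(x)=\frac{x^2}2+\frac{\beta-1}2(x-b)_+^2,\qquad g(x)=2f(x)-a^2-2(x-b)_+ .$$
The function $g$ increases from $0$ on $[a,\infty)$. Let $\nu\propto e^{-f}$ and $s=-f'+\eta$, where
$$\eta(x)=\theta^{-1/2}\min\{g(x),\sqrt{g(x)}\}\quad(x\ge a),\qquad\eta(x)=0\quad(x<a).$$

The target is $1$-strongly log-concave, hence $1$-LSI, and it is Gaussian if $\beta=1$. Since $\int e^{-f}dx\ge\sqrt{\pi/2}>1$, its density is at most twice the standard Gaussian density. Assumption 2 holds because $r\eta^2\le g/2$ on $[a,\infty)$, so that
$$\mathbb E_\nu e^{r\eta^2}-1\le\int_a^\infty e^{-a^2/2-(x-b)_+}dx\le(b+1)\frac\varepsilon\ell\le\varepsilon .$$

We need three auxiliary results. Write $s_-=\max\{-s,0\}$.

**Lemma 5.** Let $I=[a,(a+R)/2]$.

- (a) $s(x)\ge-x$ and $c\min\{|x|,|x-R|\}\le|s(x)|\le C|x|$ for all $x$. Also $s(x)\ge\lambda(x-D)$ for $x\ge D$.
- (b) $\int_{\mathbb R}s_-\,dx\le\kappa a^2/2+C$.
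- (c) $s$ is $Ca$-Lipschitz, $|s'|\le C$ outside $I$, and $\int_I(s')^2dx\le Ca\log a$.

**Lemma 6.** There are a grid time $0<\tau\le C\log\ell$ and a number $p=\ell^{-C}\varepsilon^\kappa$ such that $\mathbb P_x(X_\tau\ge3D)\ge p$ for every $x\ge-2a$.

**Lemma 7.** Let $\lambda_h=h^{-1}\log(1+\lambda h)$, with $\lambda_0=\lambda$. From any $x\ge3D$, with probability at least $1-\varepsilon$, we have $X_t\ge D+De^{\lambda_ht}$ at all grid times.

#### 6.2.1 Proof of Lemma 5

(a) The bound $|s(x)|\le C|x|$ is immediate, and $s(x)=-x$ for $x\le a$.

On $[a,b]$, compare $s$ with $s_0(x)=-x+\sqrt{(x^2-a^2)/\theta}$. We have $-x\le s\le s_0$, with $s=s_0$ once $x^2\ge a^2+1$. Also $s_0(R)=0$ and $s_0'\ge\theta^{-1/2}-1$. This proves the claims on $[a,b]$.

For $x\ge b$, we have $f'\le\sqrt{2\beta f}$, because $f$ is nonnegative and $\beta$-smooth. Moreover,
$$\sqrt{2f}\ge\max\{x,\sqrt\beta(x-b)\},\qquad\sqrt{2f}-\sqrt g\le\frac{2f-g}{\sqrt{2f}}\le\frac{a^2+2x}x\le a .$$
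Hence $s\ge(\theta^{-1/2}-\sqrt\beta)\sqrt{2f}-\theta^{-1/2}a$. The choice of $K$ gives $s(x)\ge cx$, and the choice of $D$ gives $s(x)\ge\lambda(x-D)$.

(b) By the proof of (a), $s<0$ exactly on $(0,R)$. Replacing $s$ by $s_0$ on $[a,R]$ changes the integral by at most $C$. The resulting integral is
$$\frac{R^2}2-\frac1{2\sqrt\theta}\Big(R\sqrt{R^2-a^2}-a^2\operatorname{arcosh}\frac Ra\Big)=\frac{\kappa a^2}2,$$
because $\sqrt{R^2-a^2}=\sqrt\theta R$ and $\operatorname{arcosh}(R/a)=\operatorname{artanh}\sqrt\theta$.

(c) On $[a,b]$ we have $|\eta'|\le Cx/\max\{1,\sqrt{x^2-a^2}\}$. For $x\ge b$ we have $g\ge x^2/2$ and $|g'|\le2\beta x$, so $|\eta'|\le C$. Together with $|f''|\le\beta$, these give all three bounds. ∎

#### 6.2.2 Proof of Lemma 6

**Reduction to a Gaussian start.** Under common noise, the process at grid times is monotone in its starting point. For $h>0$ this holds because $hL\le1$. Since $s(x)\ge-x$, the process also dominates the one with drift $-x$ and the same step size.

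Run the latter from $-2a$ for a grid time $\tau_0\in[\log\ell,\log\ell+1]$. Its law $\mu$ is Gaussian, with mean in $[-1,0]$ and variance in $[1/2,2]$. It therefore suffices to find a grid time $\tau_1\le C\log\ell$ with $\mathbb P_\mu(X_{\tau_1}\ge3D)\ge p$, and to set $\tau=\tau_0+\tau_1$.

**Change of measure.** As in Freidlin–Wentzell theory [FW12], we follow a path that climbs against the drift. We keep fluctuations of unit size around it, so that only powers of $\ell$ are lost.

For $\xi\sim\mathcal N(0,1)$, let
$$\bar s(x)=\mathbb Es(x+\xi),\qquad\Gamma(x)=\mathbb Es'(x+\xi)^2.$$
Let $\dot\varphi=1+|\bar s(\varphi)|$ with $\varphi_0=0$, and let $\tau_1$ be the first grid time at which $\varphi\ge4D$. The speed is at most $Ca$ on $[0,5D]$, so $\varphi_{\tau_1}\le5D$.

Let $\mathbb Q$ be the law of $X_t=\varphi_t+\xi_t$ on $[0,\tau_1]$, where $d\xi_t=-\xi_tdt+\sqrt2\,dW_t$ is stationary. By Girsanov's theorem,
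$$\mathrm{KL}(\mathbb Q\|\mathbb P_\mu)\le C+\frac14\int_0^{\tau_1}\mathbb E_{\mathbb Q}\big(\dot\varphi_t-\xi_t-s(X_{t^-})\big)^2dt .$$
The expression being squared has $L^2$ norm at most $Ca$. Replacing $s(X_{t^-})$ by $s(X_t)$ changes it by at most $CL(ah+\sqrt h)\le C\sqrt\varepsilon$ in $L^2$. So the integrand changes by at most $1$.

After this replacement, split the integrand into squared mean and variance. The Gaussian Poincaré inequality gives
$$\big(1+2\bar s_-(\varphi)\big)^2+\operatorname{Var}\big(\xi+s(\varphi+\xi)\big)\le4\bar s_-(\varphi)\dot\varphi+3+2\Gamma(\varphi),$$
where $\bar s_-$ is the negative part of $\bar s$. By Jensen's inequality, $\int_{\mathbb R}\bar s_-\,dx\le\int_{\mathbb R}s_-\,dx$. Changing variables to $x=\varphi_t$ and using Lemma 5(b), we obtain
$$\mathrm{KL}(\mathbb Q\|\mathbb P_\mu)\le\frac{\kappa a^2}2+C+C\mathcal I,\qquad\tau_1\le\mathcal I,\qquad\mathcal I:=\int_0^{5D}\frac{1+\Gamma}{1+|\bar s|}\,dx .\tag{11}$$

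**Bounding $\mathcal I$.** Let $I'=[a/2,(a+2R)/3]$. Points outside $I'$ are at distance at least $ca$ from $I$. At such points, Lemma 5(c) and Gaussian tail bounds give $\Gamma\le C$ and $|\bar s-s|\le C$. By Lemma 5(a), the integrand there is at most $C/(1+\min\{|x|,|x-R|\})$. This contributes $O(\log a)$.

On $I'$ we have $|s|\ge ca$. Lemma 5(c) and Cauchy–Schwarz give $|\bar s-s|\le C\sqrt{a\log a}$, so $|\bar s|\ge ca$ as well. Also
$$\int_{I'}(1+\Gamma)\,dx\le Ca+\int_I(s')^2dx\le Ca\log a.$$
Thus $\mathcal I\le C\log\ell$.

**Conclusion.** The event $E=\{X_{\tau_1}\ge3D\}$ has $\mathbb Q(E)\ge1-e^{-D^2/2}\ge1-\varepsilon$. Data processing and (11) give
$$\log\frac1{\mathbb P_\mu(E)}\le\frac{\mathrm{KL}(\mathbb Q\|\mathbb P_\mu)+\log2}{\mathbb Q(E)}\le\kappa\ell+C\log\ell .\qquad∎$$

#### 6.2.3 Proof of Lemma 7

Define the martingale
$$\mathcal M_t=\sqrt2\int_0^te^{-\lambda\sigma}dW_\sigma\quad(h=0),\qquad\mathcal M_{kh}=\sqrt{2h}\sum_{j=1}^k(1+\lambda h)^{-j}z_{j-1}\quad(h>0).$$
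It has independent Gaussian increments and total variance at most $1/\lambda$. So it stays above $-D$ with probability at least $1-e^{-\lambda D^2/2}\ge1-\varepsilon$.

By Lemma 5(a), up to and including the first grid time at which $X_t\le D$,
$$e^{-\lambda_ht}(X_t-D)\ge2D+\mathcal M_t .$$
On the event above, the right side is at least $D$. Hence that time never occurs, and the claim follows. ∎

#### 6.2.4 Proof of Theorem 2

Start from $\nu\le2\mathcal N(0,1)$. The process with drift $-x$ started from $\mathcal N(0,1)$ is a centered Gaussian of variance at most $2$. By comparison, at every grid time,
$$\mathbb P(X_t<-2a)\le2e^{-a^2}\le\varepsilon .$$
We also have $\nu([x,\infty))\le e^{-x^2/2}$ for $x\ge0$.

**Total variation.** Let $\pi_k$ be the probability that $X_{j\tau}<3D$ for all $1\le j\le k$. Lemma 6 and the Markov property give $\pi_{k+1}\le\pi_k-p(\pi_k-\varepsilon)$. Hence $\pi_k\le(1-p)^k+\varepsilon$.

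Apply Lemma 7 at the first $j$ with $X_{j\tau}\ge3D$. For grid times $t\ge\tau$, this gives
$$\rho_t([2D,\infty))\ge1-e^{-pt/(2\tau)}-2\varepsilon .$$
Since $\nu([2D,\infty))\le\varepsilon$, the TV bound follows for either choice of $\beta$.

**KL divergence.** For a grid time $t\ge\tau$, let $x_t=De^{\lambda_h(t-\tau)}$ and $E=[x_t,\infty)$. Lemmas 6 and 7 give $\rho_t(E)\ge(1-\varepsilon)^2p\ge p/2$. Nonnegativity of $u\log u-u+1$ and Jensen's inequality on $E$ yield
$$H_\nu(\rho_t)\ge\rho_t(E)\log\frac{\rho_t(E)}{e\,\nu(E)}\ge\frac p2\Big(\frac{x_t^2}2-\log\frac{2e}p\Big)\ge\frac{p\,x_t^2}8 .$$
Here we used $x_t^2/4\ge D^2/4\ge2\kappa\ell\ge\log(2e/p)$.

Finally, $\lambda_h\ge\lambda-\lambda^2h/2$, $\tau\le C\log\ell$, and $ht\le1$ for $t\le\ell^2$. Therefore $H_\nu(\rho_t)\ge\ell^{-C}\varepsilon^\kappa e^{2\lambda t}$. Taking $\beta=\max\{1,1/(4\theta)\}$ gives $2\lambda=\Lambda$. ∎

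### 6.3 Proof of Corollary 1

The upper bounds are Theorem 1 with $B=2$.

For the lower bounds, first take $\nu=\mathcal N(0,1)$, $h=0$ and the constant error $\eta=\sqrt{\varepsilon/r}$. Then $\rho_t=\mathcal N((1-e^{-t})\eta,1)$, so $\mathrm{TV}^*(t)\ge c\sqrt\varepsilon$ and $H^*(t)\ge c\varepsilon$ for $t\ge1$. Since $\kappa>1$, these terms dominate the claimed expressions when $t\le C\log\ell$.

For larger $t$, combine them with Theorem 2 at $h=0$. The term $3\varepsilon$ is absorbed by $c\sqrt\varepsilon$. The two crossing times follow by solving the bounds of Theorems 1 and 2 for $t$. ∎
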